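\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Differentially Private Federated Learning in Few Rounds Needs Quadratic Local Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Resource-constrained devices save communication by training locally between uploads. Without privacy this is cheap: a device with $n$ i.i.d.\ records learns a convex Lipschitz model to excess risk $n^{-1/2}$ in one pass and uploads it once. We prove that differential privacy makes it expensive. In high dimension $d$, reaching this risk privately with $M\ge d/n$ devices and polylogarithmically many rounds takes $\widetilde\Theta(n+nd/M)$ subgradient evaluations per device. For $M=d/n$, where $n^{-1/2}$ is the optimal private rate, the cost is $\widetilde\Theta(n^2)$. One pass suffices with polynomially many rounds, and we show that polynomially many are necessary. The lower bound allows arbitrary messages, arbitrary hidden local steps, and arbitrary ways of adding noise. To our knowledge, it is the first superlinear oracle lower bound for private convex learning that does not restrict how gradients are processed. The proof constructs convex losses through which a few unidentifiable records control what a device sees in many others. Periodic averaging with output perturbation attains the bound.
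\end{abstract}}
\maketitle

\section{Introduction}

\IEEEPARstart{A}{device} that takes part in federated learning pays for every message and every gradient. It must also keep its messages from exposing its records. Hu, Guo, Ratazzi and Gong \cite{hu} asked how accurate a model can be under these constraints. They charge $c_1R+c_2K$ for $R$ communication rounds and $K$ local steps, and they tune one algorithm, noisy SGD with periodic averaging, by minimizing a bound on its error.

Behind this design problem lies a question about all algorithms. \emph{Does privacy force a choice between communication and computation?} There is reason to hope that it does not. When devices sample from a common distribution, local training can replace almost all communication. The intermediate local steps are also hidden from the server, so there is no evident need to protect each of them, as is done in \cite{hu}.

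Hidden steps are what make a lower bound difficult. A device may inspect exact gradients, query the same record many times, discard suspicious records, and privatize only its final message. Arguments that treat every gradient or minibatch as passing through a private channel do not apply.

We show that the choice is forced. Suppose that each of $M$ devices holds $n$ records and that the losses are convex and Lipschitz on the unit ball of $\mathbb R^d$. For $d$ a sufficiently large polynomial in $K\ge n$, every private protocol with excess risk $\widetilde O(n^{-1/2})$ satisfies
\begin{equation}\label{eq:intro}
MK\,R^{20}=\widetilde\Omega(nd).
\end{equation}
Here the tilde hides factors polynomial in $\log d$.

The contributions are the following.
\begin{itemize}
\item We prove \eqref{eq:intro} for all protocols that access their records through a first-order oracle (Theorem~\ref{thm:lower}). It holds under zero-concentrated differential privacy, which is the accounting used in \cite{hu}, and under approximate differential privacy with small $\delta$.
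\item We give a periodic averaging scheme with $\lceil\log_2 n\rceil$ rounds that matches \eqref{eq:intro} up to logarithmic factors (Theorem~\ref{thm:upper}).
\item We deduce that optimal accuracy, polylogarithmically many rounds, and nearly linear computation cannot be obtained together, in a regime where any two of them can (Corollary~\ref{cor:three}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:background} collects the tools we use. Section~\ref{sec:model} defines the model. The lower bound is proved in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}. Section~\ref{sec:trade} draws the consequences for resource budgets, and Section~\ref{sec:conclusion} concludes.

\section{Related works}\label{sec:related}

Lowy and Razaviyayn \cite{lowy} showed that the optimal excess risk without a trusted server is $\widetilde\Theta(1/\sqrt{Mn}+\sqrt d/(n\sqrt M))$ at a constant privacy level. Gao et al.\ \cite{gao} and Reshef and Levy \cite{reshef} reduced the communication or computation needed to reach it. Non-private lower bounds for intermittent communication appear in \cite{woodworth}, and the need for interaction under local privacy is established in \cite{dagan}. These do not show that privacy increases the computation of a device.

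With a trusted curator, smooth losses can be learned optimally in linear time \cite{fkt}. For non-smooth losses, the stability analysis of Bassily et al.\ \cite{bfgt} leads to $n^2$ evaluations. This count was conjectured to be necessary, but subquadratic algorithms were then found \cite{afkt,kll,resque}. Our result shows that $n^2$ is the right answer for federated protocols with few rounds.

The closest lower bounds are those of Menart and Nikolov \cite{mn}. They state a bound of order $\min\{\sqrt d/\alpha^2,d/\log(1/\alpha)\}$ for accuracy $\alpha$ when the optimizer sees only private summaries of non-adaptive minibatches. That model excludes hidden local steps, as does the per-query model of \cite{acharya}. Their bound for unrestricted private algorithms is at most linear in the sample size. We do not use these results.

Several ingredients of our proof have precedents. The underlying chain of hinge losses follows the finite-sum constructions of Woodworth and Srebro \cite{ws}. Convex losses that make an iterate remember earlier samples were used to show that gradient descent overfits \cite{ssk}. Correlating an output with sampling noise is the fingerprinting method \cite{buv,dssuv}, and the orthogonality argument in Lemma~\ref{lem:aggregate} is the usual additivity of Fisher information across parties \cite{bco}. The new step is Lemma~\ref{lem:shift}, together with the losses that make it true for every algorithm. Our upper bound combines localization \cite{fkt} with the stability bound of \cite{bfgt}.

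\section{Background}\label{sec:background}

\subsection{Differential Privacy}

\begin{definition}
Let $P$ and $Q$ be the output laws of a mechanism on two datasets that differ in one record. The mechanism is $(\epsilon,\delta)$-DP if always $P(E)\le e^\epsilon Q(E)+\delta$. It is $\rho$-zCDP if the R\'enyi divergences always satisfy $D_p(P\|Q)\le p\rho$ for all $p>1$.
\end{definition}

\begin{lemma}[\cite{bs}]\label{lem:gauss}
Adding $\mathcal N(0,\Delta^2I/(2\rho))$ to a function of $\ell_2$-sensitivity $\Delta$ is $\rho$-zCDP. Post-processing and data-independent mixing preserve $\rho$-zCDP. For datasets that differ in $g$ records, a $\rho$-zCDP mechanism has $D_p(P\|Q)\le pg^2\rho$.
\end{lemma}

\begin{lemma}\label{lem:group}
Let a mechanism be $(1,\delta)$-DP, or be $1$-zCDP, in which case put $\delta=0$. For datasets that differ in at most $g$ records,
\[
P(E)\le e^{g^2}\sqrt{Q(E)}+ge^g\delta .
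\]
\end{lemma}
\begin{IEEEproof}
For zCDP, Cauchy--Schwarz gives $P(E)^2\le e^{D_2(P\|Q)}Q(E)$. For DP, iterating the definition gives $P(E)\le e^gQ(E)+ge^g\delta$.
\end{IEEEproof}

\subsection{Gaussian Vectors}

Let $\Ball$ be the unit ball of $\mathbb R^d$. Call a vector \emph{standard} if its law is $\mathcal N(0,I/d)$. If $u\sim\mathcal N(0,\sigma^2I/d)$ is independent of $x\in\Ball$, then
\begin{equation}\label{eq:tail}
\Pr\big[|\ip ux|>\sigma\sqrt{2t/d}\,\big]\le2e^{-t}.
\end{equation}
A matrix whose columns are at most $d/16$ independent standard vectors has all singular values in $[1/2,2]$, except with probability $2e^{-d/32}$ \cite{ds}. We also use that uncorrelated jointly Gaussian vectors are independent.

\section{Federated Learning with Resource-Constrained Devices}\label{sec:model}

\subsection{Learning Problem}

We identify a record with its loss, a convex $1$-Lipschitz function $f:\mathbb R^d\to\mathbb R$. Each of $M$ devices holds $n$ records, all drawn independently from an unknown distribution $\mathcal P$. Let $\Loss(x)=\E_{f\sim\mathcal P}f(x)$. A protocol with output $\hat x\in\Ball$ has \emph{excess risk} at most $\alpha$ if
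\[
\E\,\Loss(\hat x)-\min_{x\in\Ball}\Loss(x)\le\alpha\quad\text{for every }\mathcal P .
\]

\subsection{Resource Cost Model}

A device accesses its data by \emph{queries}. It names one of its records $f$ and a point $x\in\Ball$, and it receives $f(x)$ and a subgradient $\nabla f(x)$. To be definite, this is the lexicographically smallest subgradient. For a maximum of finitely many affine pieces, it is the gradient of one maximal piece.

A protocol has $R$ rounds. In each round, every device may make adaptive queries and then upload a message. A device makes at most $K$ queries in total. The server then outputs $\hat x$. There is no limit on message length, memory, or other computation. We let all devices see the transcript $\Pi_r$ of the first $r$ rounds, including the server's coins. Periodic averaging with period $\tau$ and one record per step is the special case $K=R\tau$.

\subsection{Privacy Model}

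As in \cite{hu,lowy}, a device trusts neither the server nor the other devices. The \emph{outside view} of device $m$ consists of the transcript and the coins of all other parties. A protocol is private if, for every $m$ and all fixed data of the other devices, this view is a private function of the dataset of $m$. As usual, privacy must hold for all datasets of convex $1$-Lipschitz losses.

\section{Lower Bound under Resource and Privacy Constraints}\label{sec:lower}

\begin{theorem}[Computation required by privacy]\label{thm:lower}
There are absolute constants $c_0,C_0,n_0>0$ with the following property. Let $K\ge n\ge n_0$, $d\ge K^{15}$ and $n^{-1/2}\le\alpha\le c_0R^{-3/2}$. Suppose that a protocol with $M$ devices, $R$ rounds and $K$ queries per device has excess risk at most $\alpha$. Suppose also that it is $1$-zCDP, or $(1,\delta)$-DP with $\log(1/\delta)\ge C_0n\alpha^2R^6\log d$. Then
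\begin{equation}\label{eq:main}
MK\ \ge\ \frac{c_0\,d}{n^2\alpha^6R^{20}\log^3d}.
\end{equation}
\end{theorem}

We first describe the idea. The instance hides directions $v_1,\dots,v_{R+1}$, and the records that carry $v_b$ respond only to queries that already use $v_{b-1}$ or a later direction. Since there are too few rounds to discover the directions one at a time, devices must run ahead of the server. To do so, a device has to combine gradients from many records in a single query.

Every nonzero gradient carries a random \emph{tag}, and the losses read the tags present in a query. Each tag records which earlier tags were read when it was issued. A few records, chosen at random, therefore lie in the ancestry of every query that runs ahead, and the device cannot tell which they are. We build a dataset in which deleting these few records shifts all the records that carry $v_b$ by a common vector of norm about $K^{-1/2}$. Privacy forces the device to hide this shift. In effect, the sensitivity of its average gradient is $K^{-1/2}$ instead of $1/n$.

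For the rest of the section, assume that a protocol satisfies the hypotheses and violates \eqref{eq:main}. Then $M\le d$. We extend the protocol in any way to oracle answers that come from no valid dataset, keeping at most $K$ queries per device, all in $\Ball$.

\subsection{The Hard Instance}

Put
\begin{gather*}
B=R+1,\quad \Gamma=\tfrac14B^{-3/2},\quad \gamma=100\alpha,\quad a=\gamma/\Gamma,\\
\omega=\frac1{2K},\quad \lambda=K^{-3/2},\quad \theta=K^{-3},\quad \nu=K^{-5}.
\end{gather*}
For small $c_0$ we have $a\le1$. Hence $\Gamma\ge\gamma\ge100n^{-1/2}$ and $B\le n$.

Records are indexed by $\mathcal Z=[B]\times[d^5]$. The first coordinate of $z$ is its \emph{type}. Draw independent standard vectors $v_1,\dots,v_B$ and $(e_z)_{z\in\mathcal Z}$, and put $v_0=0$ and $v=(v_1,\dots,v_B)$. For $z$ of type $b$, let
\[
y_z=a(v_{b-1}-v_b)+e_z,\qquad
\gamma_z=\begin{cases}(1-2B)\gamma,&b=1,\\ \gamma,&b\ge2.\end{cases}
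\]

Tags are defined recursively. A \emph{tag} is a triple $\pi=(z,i,S)$, where $z\in\mathcal Z$, $i\in[d]$, and $S$ is a possibly empty finite set of previously defined tags, each with a sign $S(\pi')\in\{\pm1\}$. We say that $\pi$ \emph{belongs to} $z$ and \emph{reads} the members of $S$. The \emph{ancestors} of $\pi$ are $\pi$ itself and the ancestors of the tags it reads. We say that $\pi$ \emph{descends from} $Y\subseteq\mathcal Z$ if one of its ancestors belongs to a member of $Y$.

We keep only tags with at most $K$ ancestors. Listing the ancestors in order shows that there are at most
\[
K(|\mathcal Z|\,d\,3^K)^K=\exp(O(K^2\log d))
\]
tags. Give each tag an independent standard vector $u_\pi$. For $\pi=(z,i,S)$, define the affine piece
\begin{multline}\label{eq:piece}
h_\pi(x)=\ip{y_z+u_\pi}{x}-\gamma_z\\
+\omega\sum_{\pi'\in S}\big(S(\pi')\ip{u_{\pi'}}{x}-\theta\big).
\end{multline}
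The loss of record $z$ is
\begin{equation}\label{eq:loss}
f_z(x)=\max\Big\{0,\ \max_{\pi\text{ belongs to }z}h_\pi(x)\Big\},
\end{equation}
and $\mathcal P$ is the law of $f_z$ for uniform $z\in\mathcal Z$.

Let $\mathcal E$ be the event that all of the following hold.
\begin{enumerate}
\item The vectors $v_1,\dots,v_B$ form a matrix with singular values in $[1/2,2]$. So do any $n$ or fewer of the $e_z$, and any $K$ or fewer of the $u_\pi$.
\item The average of all $e_z$ has norm at most $\nu$.
\item For all $z$ and $S$, the average of $u_{(z,i,S)}$ over $i\in[d]$ has norm at most $\nu$.
\end{enumerate}
A union bound gives $\Pr[\mathcal E^c]\le e^{-\Omega(d)}$. On $\mathcal E$, every $f_z$ is convex and $10$-Lipschitz. The protocol receives all losses divided by $10$, and we suppress this factor until the last step.

Call a probability \emph{negligible} if it is at most $\exp(-d^{1/4})$. If $\sigma^2\le5K$ in \eqref{eq:tail}, then
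\[
\Pr\big[|\ip ux|>\nu\big]\le2\exp(-d^{4/15}/10).
\]
Since $K^3\le d^{1/5}$, a union of $\exp(O(K^3\log d))$ such events has negligible probability.

\begin{lemma}[Pruning]\label{lem:prune}
Assume $\mathcal E$. Let $x\in\Ball$, and let $Q$ be a set of tags with $|\ip{u_{\pi'}}x|\le\nu$ for all $\pi'\in Q$. If $\pi=(z,i,S)\in Q$ reads a member of $Q$, then $h_{(z,i',S\setminus Q)}(x)>h_\pi(x)$ for some $i'$.
\end{lemma}
\begin{IEEEproof}
Removing $Q$ from $S$ increases the last term of \eqref{eq:piece} by at least $\omega(\theta-\nu)$. By the third part of $\mathcal E$, some $i'$ has $\ip{u_{(z,i',S\setminus Q)}}x\ge-\nu$. Changing the tag vector therefore loses at most $2\nu<\omega(\theta-\nu)$.
\end{IEEEproof}

We need a few more parameters:
\begin{gather*}
\zeta=d^{-50},\quad T=\Big(\frac{\Gamma}{32a}\Big)^2,\quad
g=\min\Big\{n,\Big\lceil\frac nT\log\frac K\zeta\Big\rceil\Big\},\\
t=2g^2+2\log(1/\zeta),\qquad \psi=\sqrt{128Kt/d}.
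\end{gather*}
Since $a/\Gamma=\Theta(\alpha R^3)$ and $n\alpha^2\ge1$, both $g$ and $\sqrt t$ are $O(n\alpha^2R^6\log d)$. Also $t\le2n^2+100\log d\le d^{1/4}$. For small $c_0$, the failure of \eqref{eq:main} gives
\begin{equation}\label{eq:small}
50\,aB\psi\sqrt{M\log d}\le\Gamma/16 .
\end{equation}

For large $C_0$ we have $ge^g\delta\le\zeta$. Consider a random pair of inputs that differ in at most $g$ records of one device. Let $E$ be an event determined by the randomness that generates the pair and by that device's outside view. Suppose that $E$ implies that both inputs are valid. Applying Lemma~\ref{lem:group} to each pair and then Jensen's inequality, we obtain
\begin{equation}\label{eq:transfer}
\Pr_{\text{second input}}[E]\le3e^{-t}\ \Longrightarrow\ \Pr_{\text{first input}}[E]\le3\zeta .
\end{equation}

\subsection{Tags Cannot Be Removed}

With probability at least $0.99$, the $Mn$ sampled indices are distinct. We condition on such indices until the end of the proof.

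A tag is \emph{local} to device $m$ if all its ancestors belong to records of $m$. In the \emph{local run}, the inner maximum in \eqref{eq:loss} is restricted to tags local to the device that holds $z$. On $\mathcal E$ these losses form a valid input, so the privacy guarantee applies to them.

Let $\Omega_m$ consist of the coins of device $m$, the vectors $e_z$ of its records, and the vectors of its local tags. The variables $v,\Omega_1,\dots,\Omega_M$ are independent. The \emph{history} $H$ of a query is the set of tags whose pieces were returned to the same device at earlier queries. Thus $|H|<K$.

\begin{lemma}\label{lem:tags}
With probability at least $1-\zeta$, the event $\mathcal E$ holds and every query $x$ in the local run, with history $H$, satisfies the following.
\begin{enumerate}
\item[(a)] $H$ contains all ancestors of its members.
\item[(b)] $|\ip{u_\pi}x|\le\nu$ for all $\pi\notin H$ local to the querying device.
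\item[(c)] For every set $Y$ of records of that device,
\[
\sum_{z\in Y}|\ip{e_z}x|\le2\sum_{\substack{\pi\in H\\ \pi\text{ descends from }Y}}|\ip{u_\pi}x|+n\nu .
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For a record $z$ and a tag $\pi=(z',i,S)$, define recursively
\[
q^z_\pi=\mathbf 1\{z'=z\}-\omega\sum_{\pi'\in S}S(\pi')\,q^z_{\pi'}.
\]
By induction, $q^z_\pi=0$ unless $\pi$ descends from $\{z\}$, and $\sum_z|q^z_\pi|\le2$. The latter uses $\omega K=1/2$.

Fix a device and a sequence of $j<K$ pieces, each either zero or local to that device. Suppose that their set of tags $H$ satisfies (a). Consider the run in which the first $j$ queries of the device are answered using these pieces. Its next query $x$ is determined by $v$, the other $\Omega$'s, the coins, and the gradients $\nabla h_\pi$ for $\pi\in H$.

Given $v$, these gradients are independent of $u_{\pi'}$ for each local $\pi'\notin H$. They are also independent of
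\[
\phi_z=e_z-\sum_{\pi\in H}q^z_\pi u_\pi
\]
for each record $z$ of the device. Indeed, the recursion says exactly that $\phi_z$ is uncorrelated with each of them. The covariance of $\phi_z$ is at most $(1+4K)I/d$.

There are $\exp(O(K^3\log d))$ choices of device, sequence and vector. Except with negligible probability, all of them satisfy $|\ip{u_{\pi'}}x|\le\nu$ and $|\ip{\phi_z}x|\le\nu$.

Assume this and $\mathcal E$, and induct over the actual queries of a device. If (a) holds at a query, the bounds above give (b). They also give (c), after summing over $z\in Y$. Apply Lemma~\ref{lem:prune} with $Q$ the set of local tags outside $H$. It shows that a returned tag outside $H$ reads only members of $H$. Hence (a) holds at the next query.
\end{IEEEproof}

\begin{lemma}\label{lem:local}
With probability at least $0.99$, the local run coincides with the run on the losses \eqref{eq:loss}.
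\end{lemma}
\begin{IEEEproof}
It suffices to show that every query $x$ in the local run has $|\ip{u_\pi}x|\le\nu$ for all tags that are not local to the querying device. Such a tag, if it belongs to a record of that device, reads another such tag. By Lemma~\ref{lem:prune}, its piece is then never maximal.

Tags that are local to no device are independent of the local run. They violate the bound with negligible probability.

For the other tags, fix a record $z$ of a device $m$. Let $Q$ be the set of tags local to $m$ that descend from $\{z\}$. Let $E$ be the event that $\mathcal E$ holds and that some query $x$ of a device other than $m$ has $|\ip{u_\pi}x|>\nu$ for some $\pi\in Q$. Form a second input by replacing the loss of $z$ with $0$.

If we further delete all pieces with tags in $Q$, the resulting run is independent of their vectors. Its queries therefore have inner products at most $\nu$ in absolute value with those vectors, except with negligible probability. On this event and $\mathcal E$, Lemma~\ref{lem:prune} shows that the deletion changes no answer. So $E$ has negligible probability on the second input.

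By \eqref{eq:transfer}, $E$ has probability at most $3\zeta$ in the local run. Take a union bound over the $Mn$ records.
\end{IEEEproof}

\subsection{Privacy Must Hide a Common Shift}

A record $z$ of the querying device is \emph{heavy} for a query $x$ if $|\ip{e_z}x|\ge\lambda$. A query made in round $r$ is \emph{regular} if it has at least $T$ heavy records, or if
\begin{equation}\label{eq:regular}
|\ip{v_b}x|\le\Gamma/4\quad\text{for all }b\ge r .
\end{equation}
We will show that all queries are regular.

For a level $b$, let $\sigma_z$ be the coefficient of $av_b$ in $y_z$. It is $-1$ for type $b$, $+1$ for type $b+1$, and $0$ otherwise. Define
\[
\Xi_{m,b}=\sum_{z\text{ held by }m}\sigma_ze_z .
\]

\begin{lemma}[Shift lemma]\label{lem:shift}
Fix $m$ and $0\le r<b\le B$. In the local run, let $s\in\Ball$ be a function of $v$, $\Pi_r$ and $(\Omega_{m'})_{m'\ne m}$. The probability that all queries of $m$ in the first $r$ rounds are regular and that $|\ip{\Xi_{m,b}}s|>\psi$ is at most $10\zeta$.
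\end{lemma}
\begin{IEEEproof}
For $r=0$, the vector $s$ is independent of $\Xi_{m,b}$ and \eqref{eq:tail} suffices. So let $r\ge1$, and hence $b\ge2$. All runs in this proof end after round $r$.

\emph{The two inputs.} Let $Z$ be the set of records of $m$ with $\sigma_z\ne0$. Put $\kappa=\omega/8$, draw a fresh standard vector $\xi$, and define
\[
w=\kappa\,\Xi_{m,b}+\sqrt{\kappa(1-\kappa|Z|)}\;\xi .
\]
The covariance of $w$ is $\kappa I/d$, and its covariance with $e_z$ is $\sigma_z\kappa I/d$ for each record $z$ of $m$. Thus $w$ is independent of the vectors $e_z-\sigma_zw$.

Independently, choose a uniformly random set $P$ of $g$ records of $m$. Call a tag local to $m$ \emph{marked} if it descends from $P$, and \emph{unmarked} otherwise. For $z\in Z$, define
\begin{multline*}
k_z(x)=\ip{y_z-\sigma_zw}x-\gamma\\
+\omega\max_U\sum_{\pi\in U}\big(|\ip{u_\pi}x|-\theta\big),
\end{multline*}
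where $U$ ranges over sets of at most $K$ unmarked tags.

The \emph{first input} is the local input, except that the loss of each $z\in Z$ is replaced by
\[
\max\Big\{0,\ k_z(x),\ \max_{\pi\text{ marked, belongs to }z}h_\pi(x)\Big\}.
\]
The \emph{second input} is obtained from the first by replacing the losses of the records in $P$ with $0$. Both are valid if $\mathcal E$ holds and $\|w\|\le1$.

\emph{Step 1: the second input does not reveal $w$.} Delete all marked pieces from the second input. Given $P$, the resulting run is independent of $w$ and of the marked tag vectors. Except with negligible probability, all its queries have inner products at most $\nu$ in absolute value with these vectors.

On this event and $\mathcal E$, the deletion changes no answer. To see this, let $\pi$ be a marked tag that belongs to some $z\notin P$. It must read a marked tag. If $z\notin Z$, Lemma~\ref{lem:prune} gives a strictly larger unmarked piece. If $z\in Z$, then
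\[
h_\pi(x)\le k_z(x)+2\nu-\omega(\theta-\nu)<k_z(x).
\]

Now define
\[
E=\mathcal E\cap\big\{\|w\|\le1,\ |\ip ws|>\sqrt{2\kappa t/d}\,\big\}.
\]
By \eqref{eq:tail}, $E$ has probability at most $3e^{-t}$ on the second input. By \eqref{eq:transfer}, it has probability at most $3\zeta$ on the first.

\emph{Step 2: the first input reproduces the local run.} The local run is independent of $P$ and $\xi$. A fixed set of at least $T$ records of $m$ misses $P$ with probability at most $\zeta/K$. Hence, with probability at least $1-3\zeta$, the conclusion of Lemma~\ref{lem:tags} holds, $\|w\|\le1$, and every query $x$ of $m$ in the local run satisfies two more conditions:
\begin{itemize}
\item $|\ip\xi x|\le\nu$;
\item if $x$ has at least $T$ heavy records, one of them is in $P$.
\end{itemize}
Assume this, and assume that the queries of $m$ are regular. We prove two claims by induction over these queries. The first input gives the same answers as the local input, and every returned tag that belongs to a record in $Z$ is marked.

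Only a query $x$ to a record $z\in Z$ needs attention. Let $H$ be its history, and put
\begin{align*}
A&=\sum_{\pi\in H\text{ marked}}|\ip{u_\pi}x|,\\
A'&=\sum_{\pi\in H\text{ unmarked}}\big(|\ip{u_\pi}x|-\theta\big)_+ .
\end{align*}
By Lemma~\ref{lem:tags}(a) and the induction hypothesis, every tag in $H$ that descends from $Z\cup P$ is marked. Part (c) of that lemma therefore gives
\begin{gather}
\sum_{z'\in Z\cup P}|\ip{e_{z'}}x|\le2A+n\nu,\label{eq:mass}\\
|\ip wx|\le\kappa(2A+n\nu)+\nu\le\omega A/4+2\nu.\label{eq:exposure}
\end{gather}

Suppose first that $A\ge\lambda/4$. Write $\ell=\ip{y_z}x-\gamma+\omega A'$. By Lemma~\ref{lem:tags}(b) and \eqref{eq:exposure},
\[
k_z(x)\le\ell+\omega A/4+2\nu .
\]
An unmarked tag that belongs to $z$ lies outside $H$ and reads only unmarked tags. The value of its piece is therefore at most $\ell+\nu$.

Now let $S$ consist of all $\pi\in H$ with $|\ip{u_\pi}x|>\theta$, with the signs of these inner products. The triples $(z,i,S)$ are local tags, since $H$ is closed under taking ancestors and $|H|<K$. By $\mathcal E$, one of their pieces has value at least
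\[
\ell+\omega(A-K\theta)-\nu\ >\ \ell+\omega A/4+2\nu ,
\]
where the inequality holds for $K\ge n_0$. So neither $k_z$ nor an unmarked piece can be maximal. The two inputs have the same maximal pieces, and each of these is zero or marked.

Suppose next that $A<\lambda/4$. By \eqref{eq:mass}, no record in $Z\cup P$ is heavy. Thus $x$ has fewer than $T$ heavy records. Since $x$ is regular and is made in a round at most $b-1$, we get $|\ip{v_{b'}}x|\le\Gamma/4$ for all $b'\ge b-1$. Hence
\[
\ip{y_z}x\le\gamma/2+\lambda .
\]
Every local tag $\pi$ that belongs to $z$ is either outside $H$ or marked, so $|\ip{u_\pi}x|\le\lambda$. Also $|\ip wx|\le\lambda$ by \eqref{eq:exposure}. By $\mathcal E$, the last term of $h_\pi$ or $k_z$ is at most $2\omega\sqrt K=K^{-1/2}$. Therefore $k_z$ and all local pieces of $z$ have value at most
\[
-\gamma/2+2\lambda+K^{-1/2}<0 .
\]
Both inputs return the zero piece. This completes the induction.

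\emph{Conclusion.} Consider the local run, on the event that the queries of $m$ are regular. Steps 1 and 2 give $|\ip ws|\le\sqrt{2\kappa t/d}$, except with probability $6\zeta$. Since $\xi$ is independent of this run, $|\ip\xi s|\le\sqrt{2t/d}$ except with probability $\zeta$. The definition of $w$ then gives
\[
|\ip{\Xi_{m,b}}s|\le2\sqrt{2t/(\kappa d)}=\psi .
\]
\end{IEEEproof}

\subsection{Combining the Devices}

Summing Lemma~\ref{lem:shift} over devices would give a factor $M$. We need $\sqrt M$, and we obtain it from conditional independence.

\begin{lemma}\label{lem:aggregate}
With probability at least $0.95$, all queries in the local run are regular and its output satisfies $|\ip{v_B}{\hat x}|\le\Gamma/8$.
\end{lemma}
\begin{IEEEproof}
We first stop the transcript at the first irregular query. If the first $r$ rounds contain none, let $\Pi^*_r=\Pi_r$. Otherwise let $\Pi^*_r=(\Pi_{r'-1},r',m')$, where $r'$ is the first round with an irregular query and $m'$ is the least device that makes one in that round.

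The stopped transcript can be generated one symbol at a time. In each round, the devices announce in order whether their queries are regular, and they upload only if all are. Apart from the server's coins, each symbol is a function of $v$, the earlier symbols, and a single $\Omega_m$. It follows that $\Omega_1,\dots,\Omega_M$ are conditionally independent given $\mathcal T_r=(v,\Pi^*_r)$.

Fix $0\le r<b\le B$ and write $\Xi_m=\Xi_{m,b}$. Let $s\in\Ball$ be a function of $\mathcal T_r$ and $(\Omega_{m'})_{m'\ne m}$. The stopping flag has at most $1+RM$ values. For each value, $s$ is a function of an ordinary transcript during which the queries of $m$ were regular. Lemma~\ref{lem:shift} and a union bound give $\Pr[|\ip{\Xi_m}s|>\psi]\le d^{-47}$. Since $\E\|\Xi_m\|^4\le3n^2$, Cauchy--Schwarz yields
\begin{equation}\label{eq:trunc}
\E\big[\ip{\Xi_m}s^2\,\mathbf 1\{|\ip{\Xi_m}s|>\psi\}\big]\le d^{-22}.
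\end{equation}

Let $\mu_m=\E[\Xi_m\mid\mathcal T_r]$. Take $s=\mu_m/\|\mu_m\|$, or $s=0$ if $\mu_m=0$. Jensen's inequality, \eqref{eq:trunc} and $\psi^2\ge1/d$ give $\E\|\mu_m\|^2\le2\psi^2$. For $m\ne m'$, conditional independence gives
\[
\E\ip{\mu_m}{\mu_{m'}}=\E\ip{\Xi_m}{\Xi_{m'}}=0 .
\]
Hence $W^2=\|\sum_m\mu_m\|^2+\sum_m\|\mu_m\|^2$ has mean at most $4M\psi^2$. By Markov's inequality, with probability at least $0.99$ we have $W\le20B\psi\sqrt M$ for all pairs $(r,b)$ at once.

Next, fix a device $m$ and an index $j\le K$. Let $x$ be its $j$th query in round $r+1$, or $x=0$ if there is no such query or $\Pi_r^*$ has stopped. Then $x$ is a function of $\mathcal T_r$ and $\Omega_m$. Given these, the variables $X_{m'}=\ip{\Xi_{m'}}x$ for $m'\ne m$ are independent, and their means have a sum of absolute value at most $2W$.

Replace each $X_{m'}$ by $0$ when $|X_{m'}|>\psi$. By \eqref{eq:trunc} and Markov's inequality, except with probability $2d^{-20}$, this changes none of the values and changes the sum of the conditional means by at most $\psi$. Hoeffding's inequality now gives, except with probability $3d^{-8}$,
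\begin{equation}\label{eq:others}
\Big|\sum_{m'\ne m}\ip{\Xi_{m'}}x\Big|\le2W+5\psi\sqrt{M\log d}.
\end{equation}

The vector $\Phi=v_b-a\sum_{m'}\Xi_{m'}$ is uncorrelated with $y_z$ for every sampled $z$. The local run is a function of these $y_z$, the tag vectors and the coins, so it is independent of $\Phi$. Except with probability $2d^{-8}$,
\begin{align*}
|\ip\Phi x|&\le4\sqrt{(1+a^2Mn)\log d/d}\\
&\le\Gamma/16+a\psi\sqrt{M\log d}.
\end{align*}
Together with \eqref{eq:small} and \eqref{eq:others}, this gives
\begin{equation}\label{eq:own}
\big|\ip{v_b}x-a\ip{\Xi_{m,b}}x\big|\le\Gamma/8 .
\end{equation}
The same argument applies to the output, with $r=R$, $b=B$ and no device omitted. It gives $|\ip{v_B}{\hat x}|\le\Gamma/8$ unless the transcript has stopped. By a union bound, all these estimates and $\mathcal E$ hold with probability at least $0.95$.

On this event the transcript never stops. Indeed, suppose that it has not stopped by round $r$, and that a query $x$ of device $m$ in round $r+1$ has $|\ip{v_b}x|>\Gamma/4$ for some $b>r$. By \eqref{eq:own}, the records of $m$ satisfy
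\[
\sum_z|\ip{e_z}x|\ge\frac{\Gamma}{8a}.
\]
Records that are not heavy contribute at most $n\lambda\le\Gamma/(16a)$. By $\mathcal E$, any $k$ records contribute at most $2\sqrt k$. So $x$ has at least $(\Gamma/32a)^2=T$ heavy records and is regular.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:lower}}

On $\mathcal E$, the pieces that read nothing give $f_z(x)\ge\ip{y_z}x-\gamma_z-\nu$ for all $x\in\Ball$. Average this over $z$. The terms $v_{b-1}-v_b$ telescope and the average of $\gamma_z$ is $-\gamma$, so
\[
\Loss(x)\ge\gamma-\frac aB\ip{v_B}x-2\nu .
\]

Let $x^*$ be the vector of least norm with $\ip{v_b}{x^*}=2B\Gamma$ for all $b\in[B]$. On $\mathcal E$ we have $\|x^*\|\le4B^{3/2}\Gamma=1$. This vector depends only on $v$. Hence, except with negligible probability, $\mathcal E$ implies that its inner products with all $e_z$ and $u_\pi$ are at most $\nu$ in absolute value. Then $h_\pi(x^*)\le-\gamma+2\nu<0$ for all $\pi$, and $\Loss(x^*)=0$.

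Now remove the conditioning on the sampled indices and apply Lemmas~\ref{lem:local} and~\ref{lem:aggregate}. With probability at least $1/2$ over the instance, the samples and the coins, $\mathcal E$ holds and
\[
\Loss(\hat x)-\min_{\Ball}\Loss\ge\gamma-\gamma/8-2\nu\ge3\gamma/4 .
\]
Some fixed instance in $\mathcal E$ therefore has expected excess risk at least $3\gamma/8$. After the losses are divided by $10$, this is $3.75\alpha>\alpha$, a contradiction.\hfill$\square$

\section{A Matching Periodic Averaging Scheme}\label{sec:upper}

\begin{theorem}[Computation that suffices]\label{thm:upper}
Let $K\ge n\ge2$, $M\ge R=\lceil\log_2n\rceil$ and $\rho>0$. In every dimension $d$, there is a $\rho$-zCDP protocol with $R$ rounds, $K$ queries and at most one upload per device, whose excess risk is
\[
O\left(\frac1{\sqrt n}+\sqrt{\frac{d\log n}{\rho M\min\{K,n^2\}}}\right).
\]
\end{theorem}
\begin{IEEEproof}
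Put $M'=\lfloor M/R\rfloor$, $K_*=\min\{K,n^2\}$,
\[
V=\frac1{M'}\Big(\frac{16}n+\frac{18d}{\rho K_*}\Big),\qquad
\beta_r=\frac{2^{1-r}}{\sqrt{V+1/n}} .
\]
The server starts with the model $p_0=0$. Round $r$ uses $M'$ new devices. Each starts at $x_0=p_{r-1}$ and takes $K$ projected subgradient steps of size $\eta=\beta_r/K$, sampling its records uniformly with replacement. Let $J$ be the largest number of times it uses one record, and put $\Delta=2\eta(\sqrt K+J)$. The device uploads $\bar x=K^{-1}\sum_{k<K}x_k$ plus $\mathcal N(0,\Delta^2I/(2\rho))$. The server averages the uploads and projects onto $\Ball$ to obtain $p_r$. It outputs $p_R$.

\emph{Privacy.} Fix the sampled positions, which do not depend on the data, and compare two adjacent datasets as in \cite{bfgt}. Subgradients are monotone, so a step on a common record increases the squared distance between the iterates by at most $4\eta^2$. A step on the differing record increases the distance by at most $2\eta$. Hence $\bar x$ has sensitivity at most $\Delta$, and Lemma~\ref{lem:gauss} applies.

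\emph{Variance.} Condition on the earlier rounds. Write $\beta=\beta_r$ and $m_r=\E\bar x$. Let $G(x)=\E_{f\sim\mathcal P}\nabla f(x)$, and let $\widehat G$ and $\widehat\Loss$ be the empirical versions of $G$ and $\Loss$ on one device. For fixed $x$ we have $\E\|\widehat G(x)-G(x)\|^2\le1/n$.

Let $x'_k$ be the deterministic iterates that start at $p_{r-1}$ and use $G$ in every step. Put $D_k^2=\E\|x_k-x_k'\|^2$. Monotonicity lets us replace the sampled subgradient at $x_k$ by that of the same record at $x'_k$ in the cross term. This gives
\[
D_{k+1}^2\le D_k^2+2\eta D_k/\sqrt n+4\eta^2 .
\]
So $D=\max_kD_k$ satisfies $D^2\le2\beta D/\sqrt n+4\beta^2/n$, and therefore $\E\|\bar x-m_r\|^2\le D^2\le16\beta^2/n$.

The variances of the $n$ usage counts sum to at most $K$. Thus $(\E J^2)^{1/2}\le K/n+\sqrt K$ and $\E\Delta^2\le36\beta^2/K_*$. Averaging over the devices gives $\E\|p_r-m_r\|^2\le\beta_r^2V$.

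\emph{Risk of the mean.} The point $m_r$ does not depend on the samples of round $r$. By convexity,
\begin{align*}
\E\widehat\Loss(\bar x)&\ge\Loss(m_r)+\E\ip{\widehat G(m_r)-G(m_r)}{\bar x-m_r}\\
&\ge\Loss(m_r)-4\beta/n .
\end{align*}
For fixed $u\in\Ball$, the standard SGD bound is $\E\widehat\Loss(\bar x)\le\Loss(u)+\|p_{r-1}-u\|^2/(2\beta)+\eta/2$. Hence
\[
\Loss(m_r)-\Loss(u)\le\frac{\|p_{r-1}-u\|^2}{2\beta_r}+\frac{5\beta_r}n .
\]
Take $u$ to be a minimizer for $r=1$, and $u=m_{r-1}$ for $r>1$. Sum over $r$ and add $\E\|p_R-m_R\|\le\beta_R\sqrt V\le2/n$. The excess risk is at most
\[
\frac1{2\beta_1}+2\beta_1V+\frac{10\beta_1}n+\frac2n=O\big(\sqrt{V+1/n}\,\big).
\]
\end{IEEEproof}

\section{Trade-offs among Accuracy, Communication and Computation}\label{sec:trade}

In this section, private means $1$-zCDP, and $n^{30}\le d\le n^{O(1)}$.

\begin{corollary}\label{cor:law}
Let $M\ge d/n$. The least $K\ge n$ for which a private protocol reaches excess risk $\widetilde O(n^{-1/2})$ in $\widetilde O(1)$ rounds is
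\[
K=\widetilde\Theta(n+nd/M).
\]
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{thm:upper} with $K=\max\{n,\lceil nd/M\rceil\}\le n^2$. For the converse, Theorem~\ref{thm:lower} covers every $K$ between $n$ and $n^2$.
\end{IEEEproof}

In particular, nearly linear computation and few rounds require $\widetilde\Omega(d)$ devices, although $d/n$ devices hold enough data.

\begin{corollary}\label{cor:three}
Let $M=\lceil d/n\rceil$. Excess risk $\widetilde O(n^{-1/2})$ is attained privately with $(R,K)=(\lceil\log_2n\rceil,n^2)$, and also with $(R,K)=(n,n)$. Every private protocol that attains it with $K\ge n$ has
\[
KR^{20}=\widetilde\Omega(n^2).
\]
\end{corollary}
\begin{IEEEproof}
The first pair comes from Theorem~\ref{thm:upper}. For the second, use $M'=\lfloor M/n\rfloor$ new devices in each of $n$ rounds. Each uploads its empirical subgradient at the current model plus $\mathcal N(0,2I/n^2)$. The average is unbiased and has second moment at most $1+2d/(n^2M')=O(1)$. Projected SGD on the server therefore has risk $O(n^{-1/2})$.

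For the lower bound, we may take $\alpha\ge n^{-1/2}$. If $K>n^2$ or $\alpha>c_0R^{-3/2}$, the claim is immediate. Otherwise it is Theorem~\ref{thm:lower}.
\end{IEEEproof}

\begin{table}[t]
\centering
\caption{Resources for excess risk $\widetilde O(n^{-1/2})$ with $M=\lceil d/n\rceil$ devices.}\label{tab}
\begin{tabular}{lcc}
\toprule
Setting & Rounds & Queries per device\\
\midrule
No privacy & $1$ & $n$\\
Private, many rounds & $n$ & $n$\\
Private, few rounds & $\widetilde O(1)$ & $\widetilde\Theta(n^2)$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} summarizes the result. In the cost model $c_1R+c_2K$ of \cite{hu}, suppose for example that one round costs as much as one pass, so that $c_1=nc_2$. Without privacy, a budget of $2c_1$ suffices. With privacy, Corollary~\ref{cor:three} shows that every protocol needs a budget of $\widetilde\Omega(n^{1/21})\,c_1$. No choice of aggregation period, local optimizer, or noise mechanism removes this gap.

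The gap depends on allowing losses that are not smooth. If all losses are $2\sqrt n$-smooth, the steps in Theorem~\ref{thm:upper} are nonexpansive, and we may take $\Delta=2\eta J$. For $K=n$ we have $\E J^2=O(\log^2n)$. The same proof then gives risk $\widetilde O(n^{-1/2})$ with $n$ queries, $\lceil\log_2n\rceil$ rounds and $\lceil d/n\rceil$ devices.

\section{Conclusion}\label{sec:conclusion}

We have shown that privacy forces a polynomial trade-off between communication and computation in federated convex learning, even when all devices share one distribution. With few rounds, we determined the local computation needed for risk $\widetilde O(n^{-1/2})$ up to logarithmic factors. It is quadratic when that risk is the optimal private rate.

The bounds match only for polylogarithmically many rounds and risk near $n^{-1/2}$. We have not optimized the exponent $20$ of $R$ or the requirement $d\ge K^{15}$. For approximate differential privacy, the lower bound needs $\delta$ to be quasi-polynomially small when $R$ and $\alpha\sqrt n$ are polylogarithmic. The full trade-off in $R$, the case of moderate dimension, and the case of larger $\delta$ remain open.

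\end{document}
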